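# Finite Termination of Generalized Extrapolation for Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized extrapolation replaces the scalar parameter of the extrapolated Jacobi method by a diagonal matrix. With scalar parameters that vary from step to step, a system of order $n$ in general needs $n$ steps to be solved exactly. We determine, up to a logarithmic factor, the worst-case number of steps with diagonal parameters on sparse matrices. Let $A$ be a nonsingular real or complex matrix with nonzero diagonal entries and a symmetric zero pattern, whose graph is connected, has bounded degree, and has diameter $d$. Then $O(d+\sqrt n\log n)$ steps, with parameters depending only on $A$, solve $Ax=b$ in exact arithmetic for every $b$ and every starting vector. No dominance, definiteness, or genericity is assumed, and for real $A$ the parameters can be taken nonnegative. The term $d$ is necessary for every M-matrix in this class, and the term $\sqrt n$ is necessary for some symmetric strictly diagonally dominant matrices of small diameter. As a consequence, nonsingularity in this class is characterized through the nonstationary GJ and GAOR methods.

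## 1. INTRODUCTION

Let $D_A=\operatorname{diag}A$ be nonsingular, and let $T=I-D_A^{-1}A$ be the Jacobi matrix of the system $Ax=b$. In [1] Wang extended the extrapolation principle of [2] by introducing
$$T_\Omega=I-\Omega+\Omega T,\qquad \Omega\ \text{diagonal},$$
and used it to find convergence domains of the generalized Jacobi (GJ) and generalized accelerated overrelaxation (GAOR) methods [3] for H-matrices. Those results say when a diagonal parameter preserves convergence. Here we ask how much it can gain over a scalar one.

Consider the iteration
$$x^{(k)}=x^{(k-1)}+\Omega_kD_A^{-1}\bigl(b-Ax^{(k-1)}\bigr),\qquad k=1,\dots,N. \tag{1.1}$$
It ends at the exact solution for all $b$ and $x^{(0)}$ iff
$$T_{\Omega_N}\cdots T_{\Omega_1}=0. \tag{1.2}$$
For scalar complex parameters the least such $N$ is the degree of the minimal polynomial of $T$. This is in general $n$, as for the conjugate gradient method. Real scalar parameters cannot achieve (1.2) at all if $T$ has a nonreal eigenvalue.

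Let $\mathcal A(\Delta)$ be the class of nonsingular real or complex matrices of order $n\ge2$ such that

- all diagonal entries are nonzero;
- $a_{ij}\ne0$ iff $a_{ji}\ne0$;
- the graph of the off-diagonal nonzero entries is connected and has degrees at most $\Delta$.

Write $d$ for the diameter of this graph. Our main result, Theorem 4.1, is that every $A\in\mathcal A(\Delta)$ satisfies (1.2) with diagonal parameters and
$$N\le C(\Delta)\,(d+\sqrt n\log n). \tag{1.3}$$
Theorem 5.1 shows that, in the worst case over the class, only the logarithm can be improved.

These are statements about exact arithmetic. The parameters are computed from all of $A$, they may be very large, and no numerical stability is claimed.

We know of no earlier bound of smaller order than $n$ for (1.2) on general sparse matrices of small diameter. The closest work is the following.

Friedland's theorem [4] gives one complex $\Omega$ with $T_\Omega$ nilpotent when all principal minors of $A$ are nonzero, which yields $N\le n$. Finite termination with node-dependent coefficients has also been studied for consensus and graph filters [5, 6].

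Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [7] factor $A^{-1}$ through block Krylov matrices; see also [8]. This allows $A^{-1}$ to be applied with $O(\sqrt n)$ products by $A$, but with auxiliary vectors and a global block Hankel operation, neither of which is available in (1.1). Section 3 adapts their idea and combines it with the Cauchy-like form of matrices of low displacement rank [9].

Forster et al. [10] solve Laplacian systems to accuracy $\varepsilon$ in $n^{o(1)}(\sqrt n+d)\log(1/\varepsilon)$ rounds of local communication. Their algorithm needs no precomputation and uses short messages, but it allows arbitrary local programs and storage. Our lower bound uses a bounded-degree variant of the graphs of [11, 12], on which theirs also rests.

In Section 2 we show that part of the error vector in (1.1) can serve as storage for a parallel linear computation. Section 3 gives two algebraic lemmas, and Section 4 proves (1.3). Section 5 contains the lower bounds and conditions equivalent to nonsingularity in connection with the GJ and GAOR methods.

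NOTATION. The field $\mathbb F$ is $\mathbb R$ if $A$ is real and $\mathbb C$ otherwise. The unit vectors are $e_i$, and $A_{UV}$ is the submatrix with rows $U$ and columns $V$. The *support* of $\Omega$ is $\{i:\omega_i\ne0\}$. A set of vertices is *independent* if no two of them are adjacent. Constants implied by $O(\cdot)$ depend only on $\Delta$. An *absolute* constant does not depend even on $\Delta$.

We use three known facts about graphs.

BASIC LEMMA. *Let $H$ be a connected graph with $m$ vertices.*

(i) [13] *The vertices can be listed so that consecutive ones are at distance at most $3$. We call such a list a line.*

(ii) [14] *Let $m\ge2$, let the degrees be at most $\Delta'$, and suppose that every set $U$ of at most $m/2$ vertices is joined to its complement by at least $\alpha|U|$ edges, where $\alpha>0$. Then for every permutation $\pi$ of the vertices there are paths from each $v$ to $\pi(v)$ such that their lengths, and the number of them through any edge, are at most $C'(\Delta')\,\alpha^{-1}\log m$.*

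(iii) [15, 16] *There is an absolute constant $q_0$ with the following property. Suppose that packets are to follow given simple paths of length at most $l$, with at most $c$ paths through any vertex. Then they can be delivered in at most $q_0(c+l)$ time steps, in each of which a packet waits or crosses one edge, so that no vertex ever holds more than $q_0$ packets besides those at their origin or destination.*

Part (iii) is usually stated with buffers on the edges. The passage to vertices is given in the Appendix.

## 2. PRODUCTS OF GENERALIZED EXTRAPOLATIONS

In Sections 2 and 4 let $A\in\mathcal A(\Delta)$. Replacing $A$ by $D_A^{-1}A$, we assume $D_A=I$, so that $T_\Omega=I-\Omega A$. We also take $b=0$, so that $x$ is the error.

Put
$$\langle w,u\rangle=w^TAu,\qquad X(u,w)=I+uw^TA.$$
If $1+t\langle w,u\rangle\ne0$, then $X(tu,w)$ has an inverse of the form $X(t'u,w)$. The matrix $Q_i(t)=X(te_i,e_i)$ is called a *relaxation at $i$*. It equals $T_\Omega$ with $\Omega=-te_ie_i^T$.

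LEMMA 2.1. *Let $U$ be a connected set of vertices, and let $u,w\in\mathbb F^n$ vanish outside $U$. Then $X(u,w)$ is a product of at most $L(|U|)$ relaxations at vertices of $U$, where the function $L$ does not depend on $A$.*

*Proof.* Call a pair $(u,w)$ *admissible* if, for every $t\in\mathbb F$, the matrix $X(tu,w)=X(u,tw)$ is a product of a bounded number of relaxations in $U$. The pairs $(e_i,e_i)$, $i\in U$, are admissible. Each of the following three steps multiplies the bound by at most an absolute constant, and the number of times we use them is bounded in terms of $|U|$.

(a) *If $(u,w_1)$ and $(u,w_2)$ are admissible, so is $(u,w)$ for every linear combination $w$ of $w_1,w_2$. The same holds in the first argument.*

When $1+\langle w,u\rangle\ne0$, we have
$$X(u,w+w')=X(u,w)\,X\Bigl(u,\frac{w'}{1+\langle w,u\rangle}\Bigr). \tag{2.1}$$
After absorbing scalars, it suffices to represent $X(u,w_1+w_2)$. If $\langle w_1,u\rangle=0$, use (2.1) once. Otherwise choose $\lambda$ such that neither $\langle\lambda w_1,u\rangle$ nor $\langle\lambda w_1+w_2,u\rangle$ equals $-1$, and use (2.1) twice on the sum $\lambda w_1+w_2+(1-\lambda)w_1$. For the first argument, reason in the same way from
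$$X(u',w)X(u,w)=X\bigl(u+(1+\langle w,u\rangle)u',\,w\bigr).$$

(b) *If $i,j\in U$ are adjacent, then $(e_j,e_i)$ is admissible.*

For small $\sigma\ne0$ put
$$\eta=1+\sigma(1+a_{ij}a_{ji}),\qquad \tau=-\frac1{1+\eta},\qquad g=Q_i(\tau)Q_j(\sigma)Q_i(1).$$
Since $\tau$ is near $-1/2$, each factor of $g$ has a relaxation as its inverse. Multiplying out gives $ge_j=\eta e_j$ and $e_j^TAg=w^TA$, where
$$w=a_{ji}\sigma(1-\tau)\,e_i+\bigl(1+\sigma+\sigma\tau a_{ij}a_{ji}\bigr)e_j .$$
Hence $g^{-1}Q_j(t)g=X(t\eta^{-1}e_j,w)$, so $(e_j,w)$ is admissible. The coefficient of $e_i$ in $w$ is nonzero, and (a) proves the claim.

(c) *If $(e_j,e_l)$ is admissible and $i\in U$ is adjacent to $j$, then $(e_i,e_l)$ is admissible.*

Let $w=e_l-(a_{li}/a_{ji})e_j$. Then $\langle w,e_i\rangle=0$, and $(e_j,w)$ is admissible by (a). Choose $\sigma\ne0$ such that $g=X(\sigma e_i,e_j)$ is invertible. By (b), both $g$ and $g^{-1}$ are bounded products of relaxations, and
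$$gX(te_j,w)g^{-1}=X\bigl(t(e_j+\sigma e_i),w\bigr).$$
By (a), the pair $(e_i,w)$ is admissible. So is $(e_i,e_j)$, and therefore so is $(e_i,e_l)$.

Induction along paths in $U$ now shows that all pairs $(e_i,e_l)$ with $i,l\in U$ are admissible. Repeated use of (a) completes the proof. ∎

COROLLARY 2.1.1. *The zero matrix is a product of at most $nL(n)$ relaxations.*

*Proof.* It is the product of the matrices $I-e_ie_i^T=X(-e_i,(A^T)^{-1}e_i)$. ∎

Thus in proving (1.3) we may assume that $n$ exceeds any given function of $\Delta$.

Fix a maximal independent set $R$, and let $F$ be its complement. Since $A_{RR}=I$, the vectors
$$y=x_F,\qquad z=(Ax)_R=x_R+A_{RF}\,y$$
form a system of coordinates for $x$. Put
$$\Sigma=A_{FF}-A_{FR}A_{RF},\qquad M=\Sigma^*\Sigma .$$
As $\det\Sigma=\det A\ne0$, the matrix $M$ is Hermitian positive definite. Its entry $m_{fg}$ vanishes when $f$ and $g$ are at distance greater than $4$.

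These coordinates can be read and changed locally. Indeed,
$$\Sigma y=(Ax)_F-A_{FR}(Ax)_R,$$
so each of the numbers $z_j$ and $(My)_j$ has the form $w^TAx$, with $w$ supported within distance $3$ of $j$. Adding $e_i$ to $x$, for $i\in R$, increases $z_i$ by one and changes no other coordinate. Adding $e_f-\sum_{i\in R}a_{if}e_i$, for $f\in F$, does the same for $y_f$.

The coordinates $z_i$ do not affect $My$, and a single step clears them all at the end. They can therefore be overwritten freely. We call them *registers*.

Let $q$ be an absolute integer constant with $q\ge2q_0+20$. We partition the vertices into connected sets of size $O(1)$, called *districts*, each containing at least $q$ vertices of $R$.

To do so, attach every vertex of $F$ to a neighbor in $R$ and contract the resulting stars. The contracted graph is connected, has degrees at most $\Delta^2$, and has at least $q$ vertices for large $n$. From a rooted spanning tree of it, repeatedly remove a minimal subtree of descendants having at least $q$ vertices. Such a subtree has at most $1+\Delta^2(q-1)$ vertices. Join the last remainder, if any, to an adjacent part.

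Let $H$ be the graph obtained by contracting the districts, and let $m$ be its order. Then $H$ is connected, its degrees are $O(1)$, its diameter is at most $d$, and $m\le n=O(m)$. Fix a coloring of $H$ with $O(1)$ ordered colors, such that districts of the same color are at distance at least $14$.

DEFINITION 2.1. An *instruction* issued by a district adds to one coordinate $z_i$ or $y_f$ a fixed linear combination of numbers $z_j$ and $(My)_g$. All indices involved must lie in districts at distance at most $3$ in $H$ from the issuing one. A *round* is a family of instructions, at most one for each district, carried out in the order of the colors.

An instruction may read the register that it changes. In particular, it may overwrite that register.

LEMMA 2.2. *Every round is a product of $O(1)$ matrices $T_\Omega$ over $\mathbb F$, each $\Omega$ having independent support.*

*Proof.* An instruction is a matrix $X(u,w)$, where $u$ and $w$ are supported in the union of the districts within distance $6$ of the issuing one. This union is connected and has $O(1)$ vertices, so Lemma 2.1 applies to it.

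The unions belonging to two districts of the same color are disjoint and are joined by no edge. Relaxations at distinct nonadjacent vertices commute, and their product is a single $T_\Omega$. Thus the instructions of one color commute and can be carried out together in $O(1)$ steps. ∎

LEMMA 2.3. *The following operations on the contents of registers use at most $2q_0+10$ additional registers in each district.*

(i) *Numbers stored in consecutive districts of a line can be shifted by one place in $O(1)$ rounds.*

(ii) *A vector stored in $k$ consecutive districts of a line can be multiplied by any fixed $k\times k$ matrix in $O(k)$ rounds.*

(iii) *Numbers with distinct origins and distinct destinations can be moved along given simple paths of $H$ in $O(c+l)$ rounds, if the paths have length at most $l$ and at most $c$ of them meet any district.*

*Operations using disjoint sets of districts can be performed simultaneously.*

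*Proof.* For (i), each district copies its neighbor's number into a spare register, and afterwards copies it from there into place.

For (ii), shift one copy of the vector $k-1$ times in one direction and another copy $k-1$ times in the other. Every district sees every entry once and accumulates its own component of the product.

For (iii), use the schedule of Basic Lemma (iii). A district holds at most $q_0+2$ numbers at a time. Give it two banks of that many registers, and perform each time step by copying from one bank to the other. This takes $O(1)$ rounds. ∎

REMARK. The degrees of $H$ grow with $q$. It is therefore essential that the number of registers needed is absolute, although the number of rounds depends on those degrees.

## 3. BLOCK KRYLOV BASES

The two lemmas of this section do not involve the matrix $A$.

LEMMA 3.1. *Let $M$ be Hermitian positive definite of order $p$ over $\mathbb F$. Let its index set be partitioned into ordered chains of length at most $\ell$, and let $v_c$ be the unit vector of the first element of chain $c$. Then there is a real matrix $Z$, with $Z_{fg}=0$ unless $f$ and $g$ are neighbors in a chain, such that each of the families*
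$$(ZM)^kv_c\qquad\text{and}\qquad v_c^TM(ZM)^k\qquad(0\le k<\ell,\ \text{all }c)$$
*has rank $p$.*

*Proof.* Let $e_{c,j}$ be the unit vector of the $j$th element of chain $c$. Define $Z_te_{c,j}=t^je_{c,j+1}$, with the value $0$ at the end of a chain. Let $\mathcal K_j(t)$ be the span of all $(Z_tM)^kv_c$ with $k<j$.

We claim that every $e_{c,i}$ with $i\le j$ is a limit of vectors of $\mathcal K_j(t)$ as $t\to0$. This is clear for $j=1$. Assume it for $j$, and let the approximating vectors be the columns of $Y_t$. Let $J$ select the coordinates $(c,i)$ with $i\le j$. The matrix $JMY_t$ tends to a principal submatrix of $M$, which is nonsingular. So for every chain $c$ of length greater than $j$ there are bounded vectors $y_t\in\mathcal K_j(t)$ with $JMy_t=Je_{c,j}$. Then
$$t^{-j}Z_tMy_t\in\mathcal K_{j+1}(t),\qquad t^{-j}Z_tMy_t\to e_{c,j+1},$$
and the claim follows.

Hence the first family has rank $p$ for $Z=Z_t$ and small $t\ne0$. For real $Z$ we have
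$$v_c^TM(ZM)^k=\bigl((Z^TM)^kv_c\bigr)^*M,$$
so the second family has rank $p$ for $Z=Z_t^T$. Each rank condition thus holds outside the zero set of a nonzero polynomial in the permitted entries of $Z$. Some real $Z$ satisfies both. ∎

DEFINITION 3.1. A *row operation* on $s\times s$ arrays applies to each row its own linear map of $\mathbb F^s$. A *column operation* is defined likewise.

LEMMA 3.2. *Let $S$ be a matrix of order $p$. Let $v_1,\dots,v_s$ be columns and $w_1,\dots,w_s$ rows such that the families $S^kv_c$ and $w_cS^k$, $0\le k<hs$, both have rank $p$. For $0\le a<h$ define maps from and to $s\times s$ arrays by*
$$K_a\xi=\sum_{c=1}^s\sum_{k=0}^{s-1}\xi_{ck}S^{as+k}v_c,\qquad (W_ay)_{ck}=w_cS^{as+k}y. \tag{3.1}$$
*Then there are maps $G_{aa'}$, each a sum of $2h$ products of five row or column operations, such that*
$$\prod_{a'=0}^{h-1}(I-\Pi_{a'})=0,\qquad\text{where}\quad \Pi_{a'}=\sum_{a=0}^{h-1}K_aG_{aa'}W_{a'}. \tag{3.2}$$

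*Proof.* For the $hs$ pairs $\beta=(a,c)$ put $v_\beta=S^{as}v_c$ and $w_\beta=w_cS^{as}$.

Go through the vectors $S^kv_\beta$, $k<s$, in lexicographic order of $(k,\beta)$, and keep those independent of their predecessors. If $S^kv_\beta$ depends on its predecessors, so does $S^{k+1}v_\beta$. The resulting basis therefore consists of the vectors $S^kv_\beta$ with $k<\kappa_\beta$, for certain integers $0\le\kappa_\beta\le s$.

For each $\beta$, replace the powers $t^k$, $k<\kappa_\beta$, by the polynomial basis
$$\varphi_{\beta j}(t)=\prod_{1\le i\le\kappa_\beta,\ i\ne j}(t-i),\qquad 1\le j\le\kappa_\beta .$$
Let $K$ be the nonsingular matrix with columns $\varphi_{\beta j}(S)v_\beta$. Let $Y$ be diagonal, with entry $j$ in position $(\beta,j)$. Since $(S-jI)\varphi_{\beta j}(S)v_\beta$ does not depend on $j$,
$$\operatorname{rank}(SK-KY)\le hs .$$

Treat the rows $w_\beta S^k$ in the same way, with the nodes $-1,-2,\dots$. This gives a nonsingular matrix $W$ with rows indexed by pairs $(\beta,i)$, and a diagonal matrix $Y'$ with entries $i$, such that
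$$\operatorname{rank}(WS+Y'W)\le hs.$$

For $G=K^{-1}W^{-1}$ we have
$$K(YG+GY')W=(KY-SK)K^{-1}+W^{-1}(WS+Y'W).$$
Thus $YG+GY'$ has rank at most $2hs$, and the entries of $G$ can be written as
$$G_{\beta j,\beta'i}=\frac1{i+j}\sum_{l=1}^{2hs}g_{\beta jl}\,g'_{\beta'il}. \tag{3.3}$$
Extend $g$ and $g'$ by zero to all $i,j\le s$, and divide the values of $l$ into $2h$ groups of size $s$. For fixed $a,a'$ and a fixed group, perform the following operations on the array $W_{a'}y$.

1. In each row $c$, form the numbers $\xi_{ci}=(Wy)_{(a',c),i}$, completed by zeros.
2. In each column $i$, form $\eta_{li}=\sum_c g'_{(a',c)il}\,\xi_{ci}$ for the $s$ values of $l$.
3. In each row $l$, form $\zeta_{lj}=\sum_i\eta_{li}/(i+j)$.
4. In each column $j$, form $\theta_{cj}=\sum_l g_{(a,c)jl}\,\zeta_{lj}$.
5. In each row $c$, form the coefficients of the polynomial $\sum_j\theta_{cj}\varphi_{(a,c)j}$.

Let $G_{aa'}$ be the sum of these products over the $2h$ groups. Let $J_{a'}$ be the projection onto the coordinates $((a',c),i)$. By (3.3),
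$$\Pi_{a'}=KGJ_{a'}W=W^{-1}J_{a'}W.$$
The $J_{a'}$ are complementary projections, so (3.2) holds. ∎

## 4. FINITE TERMINATION

We return to the notation of Section 2. A column operation requires moving a whole array, which is slow if $H$ has a narrow cut. We remove such cuts by the standard expander decomposition (cf. [17]).

LEMMA 4.1. *The districts can be partitioned into connected sets, called pieces, such that at most $\sqrt m\log_2m$ edges of $H$ join different pieces. Moreover, numbers stored one in each district of a piece can be permuted arbitrarily in $O(\sqrt m\log m)$ rounds, using only the registers of that piece.*

*Proof.* Let $\alpha=m^{-1/2}$, and start with a single part. As long as some part $P$ has a nonempty subset $U$, with $|U|\le|P|/2$, that is joined to $P\setminus U$ by fewer than $\alpha|U|$ edges, split $P$ into $U$ and $P\setminus U$. Charge $\alpha$ to each member of $U$. A district is charged at most $\log_2m$ times, so at most $\alpha m\log_2m$ edges are cut.

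Each final part is connected. If it has more than one district, it satisfies the hypothesis of Basic Lemma (ii). The paths given there may be taken simple, and $O(\sqrt m\log m)$ of them meet any district. Apply Lemma 2.3(iii). ∎

Let $B$ consist of those $f\in F$ whose district is within distance $4$ of a different piece. Since $H$ has bounded degrees,
$$|B|=O(\sqrt m\log m). \tag{4.1}$$
Put $F'=F\setminus B$.

LEMMA 4.2. *There is a sequence of $O(\sqrt m\log m)$ rounds that, for every initial $x$, leaves $y_B$ unchanged and ends with $(My)_{F'}=0$.*

*Proof.* For a piece $P$, let $F_P$ be the part of $F'$ lying in $P$. By the choice of $B$, the matrix $M_{F'F'}$ is block diagonal, with blocks $M_P=M_{F_PF_P}$. Put
$$\hat y=y_{F_P}+M_P^{-1}M_{F_PB}\,y_B,\qquad\text{so that}\qquad (My)_{F_P}=M_P\hat y .$$
While $y_B$ is fixed, instructions can add to the components of $\hat y$ and read those of $M_P\hat y$. The pieces do not affect one another and can be treated simultaneously. It remains to make $\hat y=0$ in one piece.

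*Chains.* Adjoin to $\hat y$ one register of each district of $P$, and extend $M_P$ by an identity block. The new components can be changed and read in the same manner as the old ones. Every district now contains at least one and at most $O(1)$ components of $\hat y$.

Let $s=\lfloor\sqrt{|P|}\rfloor$, so that $s^2\le|P|\le s^2+2s$. Cut a line through $P$ into $s$ segments, each of between $s$ and $s+2$ districts. The components in segment $c$, listed in the order of their districts, form chain $c$. All chains have length at most $hs$, where $h=O(1)$. The first element of chain $c$ lies in the first district of its segment; let $v_c$ be its unit vector.

*A reversible step.* Take $Z$ from Lemma 3.1 for $M_P$ and these chains. For each pair $(f,g)$ with $Z_{fg}\ne0$, the map
$$\hat y\mapsto(I+\varepsilon Z_{fg}\,e_fe_g^TM_P)\,\hat y \tag{4.2}$$
is an instruction issued by the district of $f$. Arrange all these instructions in $O(1)$ rounds, in an order independent of $\varepsilon$, and let $S$ be their product.

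As $\varepsilon\to0$, the matrix $(S-I)/\varepsilon$ tends to $ZM_P$. Polynomials of degree less than $hs$ in $S$ and in $(S-I)/\varepsilon$ form the same space. So for small $\varepsilon\ne0$ the hypotheses of Lemma 3.2 hold for $S$, $v_c$, and $w_c=v_c^TM_P$.

For small $\varepsilon$ each map (4.2) also has an inverse of the same form. Applying these inverses in reverse order, one color in each round, gives $S^{-1}$ in $O(1)$ rounds.

*Operations on arrays.* Store row $c$ of an array in the first $s$ districts of segment $c$. By Lemma 2.3(ii), a row operation takes $O(s)$ rounds. A column operation is a row operation between two transpositions. By Lemma 4.1 it takes $O(\sqrt m\log m)$ rounds.

*Reading $W_a\hat y$.* First apply $S^{as}$. Then repeat the following $s$ times: shift every row one place away from the start of its segment, write $w_c\hat y$ in the first place of row $c$, and apply $S$. Finally apply $S^{-(a+1)s}$ and reverse each row. The vector $\hat y$ is restored, and the array equals $W_a\hat y$. This takes $O(s)$ rounds.

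*Subtracting $K_a\xi$.* First apply $S^{-as}$. Then, for $k=0,\dots,s-1$, do the following: subtract the first entry of each row $c$, which is now $\xi_{ck}$, from the first element of chain $c$; shift the rows toward their starts; and apply $S^{-1}$. Finally apply $S^{(a+1)s}$. The vector subtracted at time $k$ is multiplied in all by $S^{as+k}$, so $\hat y$ has become $\hat y-K_a\xi$. This also takes $O(s)$ rounds.

*Annihilation.* For $a'=0,\dots,h-1$ in turn, read the array $W_{a'}\hat y$ and keep it. For every $a$ and each of the $2h$ products making up $G_{aa'}$, apply that product to a copy of the array, and subtract the image of the result under $K_a$. This replaces $\hat y$ by $(I-\Pi_{a'})\hat y$. By (3.2), we end with $\hat y=0$.

There are $O(h^3)=O(1)$ readings, subtractions, and array operations, so the number of rounds is as claimed. At any time a district holds one adjoined component, one entry of each of two arrays, and the registers of Lemma 2.3. These number at most $q$. ∎

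THEOREM 4.1. *For every $\Delta$ there is a constant $C(\Delta)$ with the following property. Let $A\in\mathcal A(\Delta)$ have order $n$, and let its graph have diameter $d$. Then there are diagonal matrices $\Omega_1,\dots,\Omega_N$, each with independent support, such that*
$$T_{\Omega_N}\cdots T_{\Omega_1}=0,\qquad N\le C(\Delta)\,(d+\sqrt n\log n).$$
*If $A$ is real, the $\Omega_k$ can be taken real and nonnegative.*

*Proof.* By Corollary 2.1.1 we may assume that $n$ is large. By (4.1) we then have $k:=|B|\le m$.

Apply Lemma 4.2. Since now $(My)_{F'}=0$, we have
$$(My)_B=\Gamma y_B,\qquad \Gamma=M_{BB}-M_{BF'}M_{F'F'}^{-1}M_{F'B},$$
and $\Gamma$ is positive definite.

Assign the elements of $B$ to the first $k$ districts of a line through $H$. Divide $B$ into $O(1)$ groups, each with at most one element in any district. Group by group, read the numbers $(My)_f$, $f\in B$, and move them to their assigned districts along shortest paths. The paths have length at most $d$, and there are at most $k$ of them. By Lemma 2.3(iii) this takes $O(d+k)$ rounds.

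Multiply the collected vector by $\Gamma^{-1}$, in $O(k)$ rounds. The result is $y_B$. Send its entries back group by group, and subtract them from the corresponding coordinates. Now $y_B=0$. Besides the registers of Lemma 2.3, this stage uses two registers in each district.

Apply Lemma 4.2 again. We obtain $M_{F'F'}y_{F'}=0$, and hence $y=0$. A last step, with $\omega_i=1$ on $R$ and $\omega_i=0$ on $F$, makes $z=0$ without changing $y$. Thus $x=0$.

None of the coefficients used depends on the initial $x$, so the product of all steps is the zero matrix. There are $O(d+\sqrt m\log m)$ rounds, and Lemma 2.2 gives the bound on $N$.

If $A$ is real, all parameters are real. On a common independent support,
$$T_{\Omega'}T_{\Omega''}=T_{\Omega'+\Omega''-\Omega'\Omega''}.$$
Replace each negative parameter $\omega$ by the pair $2,\,2-\omega$, and every other parameter by the pair $\omega,\,0$. This doubles $N$ and makes all parameters nonnegative. ∎

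EXAMPLE 4.1. Let the graph be a square grid with an even number $n$ of points, so that $d<2\sqrt n$. Almost every Jacobi matrix with this pattern has $n$ distinct eigenvalues. Indeed, the discriminant is nonzero when the edges of a perfect matching have weights $1,\dots,n/2$ and all other entries vanish.

Scalar extrapolation then needs $n$ steps. Diagonal extrapolation needs $O(\sqrt n\log n)$ steps for every nonsingular five-point matrix with nonzero coefficients, including nonsymmetric and indefinite ones.

## 5. LOWER BOUNDS AND THE GJ AND GAOR METHODS

The lower bounds hold for a wider class of methods than (1.1).

DEFINITION 5.1. A *diagonal method with $N$ products* starts from $b$ and forms finitely many vectors. Each is either a sum of earlier vectors multiplied by diagonal matrices, or the product of $A$ with an earlier vector. The second kind occurs at most $N$ times. The diagonal matrices may depend on $A$ but not on $b$. The last vector $\tilde x$ is the output.

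For $x^{(0)}=0$, the first $N$ steps of (1.1) form such a method.

THEOREM 5.1.

(i) *If $A\in\mathcal A(\Delta)$ is an M-matrix, then every diagonal method that returns $A^{-1}b$ for all $b$ uses at least $d$ products.*

(ii) *Let $j,r\ge2$ be integers, and let $n=jr^{2j}$. There is a symmetric, strictly diagonally dominant M-matrix $A\in\mathcal A(7)$ of order $n$, with $d=O(jr+\log n)$, such that every diagonal method with $N\le\frac14\sqrt{n/j}$ products satisfies*
$$\|\tilde x-A^{-1}b\|_2>\tfrac12\|A^{-1}b\|_2\qquad\text{for some }b.$$

*Proof.* For (i), take $b=e_i$. The output vanishes at all vertices at distance greater than $N$ from $i$. But an irreducible nonsingular M-matrix has a positive inverse [18]. Hence $N\ge d$.

For (ii), let $\ell=r^j$ and $k=j\ell$. The vertices are the pairs $(i,t)$ with $1\le i\le k$ and $0\le t<\ell$. There are three kinds of edges.

- Each row $i$ is a path in the order of $t$.
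- Each column $t$ carries a tree with degrees at most $3$, consisting of the path through rows $1,\dots,j$ and a balanced binary tree attached at row $j$.
- In row $i$, for $1\le i<j$, consecutive multiples of $r^i$ are joined by *long edges*.

All degrees are at most $7$. From any vertex, fewer than $r$ steps along its row lead to a column divisible by $r$, and $O(j+\log k)$ further steps lead to row $1$. Fewer than $r$ long edges then lead to a multiple of $r^2$, where we pass to row $2$. Continuing in this way, we reach $(j-1,0)$. Thus $d=O(jr+\log n)$.

Let $L_0$ be the graph Laplacian of the edges of the first kind, and $L_1$ that of the remaining edges. Put
$$A=\delta I+L_0+\delta^2L_1,\qquad\delta>0 .$$
As $\delta\to0$, the matrix $\delta A^{-1}$ tends to the orthogonal projection onto the vectors that are constant on rows. This projection is injective on vectors supported in column $0$. At least half of the columns satisfy $t>\ell/4$. So for small $\delta$ and every nonzero $b$ supported in column $0$, the part of $A^{-1}b$ in the columns $t>\ell/4$ has norm greater than $\frac12\|A^{-1}b\|_2$.

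We claim that, for each $\nu\le N$, there is a space of such right-hand sides, of dimension at least $k-\nu(j-1)$, on which all vectors formed before product number $\nu+1$ vanish in the columns $t>\nu$. This is clear for $\nu=0$. If a vector vanishes for $t>\nu$, then its product with $A$ vanishes for $t>\nu+1$, except possibly at the far end of one long edge in each of $j-1$ rows. Requiring those entries to vanish imposes at most $j-1$ linear conditions on $b$. This proves the claim.

If $N\le\ell/4=\frac14\sqrt{n/j}$, then $N(j-1)<k$. So for some nonzero $b$ supported in column $0$, the output vanishes in all columns $t>\ell/4$. This gives the stated inequality. ∎

REMARK. For $j=2$ we get $d=O(n^{1/4})$, and more than $\sqrt{n/32}$ products are needed merely to halve the error. For $r=2$ we get $d=O(\log n)$ and a lower bound of order $\sqrt{n/\log n}$.

Thus, for $\Delta\ge7$, neither term of (1.3) can be dropped. In the worst case, no number of auxiliary vectors improves on (1.1) by more than logarithmic factors. We do not know whether the logarithm in (1.3) is necessary. Theorem 5.1 concerns simultaneous updates and does not cover sweeps that solve triangular systems.

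Finally we turn to the GJ and GAOR methods. Let $E_A$ be the strictly lower triangular part of $-A$. For a nonsingular diagonal matrix $D$, the GAOR matrix of [1, 3] with $E=E_A$ is
$$L_{\gamma\omega}(D)=I-\omega(D-\gamma E_A)^{-1}A .$$
The choice $(\gamma,\omega)=(0,1)$ gives the GJ method. The choice $(1,1)$ gives SOR with one relaxation factor for each equation.

THEOREM 5.2. *Let $A$ satisfy all conditions defining $\mathcal A(\Delta)$ except possibly nonsingularity. Fix real $\gamma$ and $\omega>0$, and put $N_0=C(\Delta)(d+\sqrt n\log n)$. Then the following conditions are equivalent:*

(i) *$A$ is nonsingular;*

(ii) *(1.2) holds for some diagonal matrices $\Omega_k$ and some $N\le N_0$;*

(iii) *for every $\varepsilon>0$ there are nonsingular diagonal matrices $D_1,\dots,D_N$, with $N\le N_0$, such that $\|L_{\gamma\omega}(D_N)\cdots L_{\gamma\omega}(D_1)\|_2<\varepsilon$;*

(iv) *some finite product of matrices $L_{\gamma\omega}(D)$ has spectral radius less than one.*

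*If $A$ is real, the $D_k$ in* (iii) *can be chosen so that $D_k^{-1}D_A$ has positive diagonal entries.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). For $D=\omega D_A\Omega^{-1}$ we have
$$L_{\gamma\omega}(D)=I-\Bigl(I-\frac\gamma\omega\,\Omega D_A^{-1}E_A\Bigr)^{-1}\Omega D_A^{-1}A .$$
The right side is continuous in $\Omega$ on the set of all diagonal matrices. If $\Omega$ has independent support, then $\Omega D_A^{-1}E_A\Omega=0$, and the right side equals $T_\Omega$. Replacing the zero parameters in Theorem 4.1 by small positive numbers therefore shows that (i) implies (iii), together with the last assertion.

Clearly (iii) implies (iv). A null vector of $A$ is fixed by every $T_\Omega$ and every $L_{\gamma\omega}(D)$, so each of (ii) and (iv) implies (i). ∎

## APPENDIX

The theorem of Leighton, Maggs, and Rao [15], in the form proved in [16, Sections 1 and 4], is as follows.

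THEOREM. *In a directed graph, with loops and multiple edges allowed, let each packet have a prescribed route that repeats no edge. Suppose that the routes have length at most $l$ and that at most $c$ of them use any edge. Then there is a schedule of length at most an absolute constant times $c+l$, in which each edge carries at most one packet at a time. Apart from packets at their sources or sinks, the number of packets waiting for any edge is bounded by an absolute constant.*

*Proof of Basic Lemma* (iii). Form a graph with one central vertex $o$, one loop at $o$ for each vertex of $H$, and a separate source and sink for each packet. Replace a path $v_0,\dots,v_k$ of $H$ by the route that goes from the source to $o$, runs through the loops $v_0,\dots,v_k$, and then goes to the sink. These routes repeat no edge and have length at most $l+3$, and at most $c$ of them use any edge.

Take the schedule given by the theorem. Place a packet at $v_i$ in $H$ while its next edge is the loop $v_i$. Place it at $v_0$ before all the loops and at $v_k$ after them. A packet at an interior vertex $v$ of its path is then waiting for the loop $v$, so the number of such packets at $v$ is bounded by an absolute constant. ∎
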